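# A Short Proof of the Selection Guarantee in Active Collaborative Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Appliance-level energy meters are costly, so it matters where the next one goes. The ActSense method of Jia, Batra, Wang and Whitehouse places it at the most uncertain <home, appliance> pair of a low-rank tensor model. Their main theorem says that next month's error bound for this choice is no larger than the bound for a competing choice. Their proof combines a convergence hypothesis with martingale concentration, perturbation estimates and rank-one matrix updates.

We show that one telescoping identity replaces all three tools. It gives the same bounds, with the same constants and no failure probability. The original comparison uses a termwise condition on the two pairs. We prove the comparison under that condition, show that the original expressions cannot be ordered without it, and give smaller bounds that are ordered for every competitor.

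**Keywords:** active learning, tensor completion, energy breakdown

## 1 Introduction

A monthly bill tells a household how much energy it used, but not which appliances used it. Collaborative sensing estimates this breakdown from sub-meters in other homes, by completing a tensor indexed by homes, appliances and months. Jia et al. [1] proposed ActSense to decide where to add sub-meters. Their main theoretical result, Eq. (9) of [1], is that with probability at least $1-\delta$,

$$UB(E_A(t+1))\le UB(E_O(t+1)).$$

The two sides are explicit upper bounds on the prediction error after the ActSense selection and after another selection.

Almost all of their proof goes into showing that these expressions bound the errors. First, it builds confidence ellipsoids for the latent factors from a martingale inequality. Second, it carries the resulting widths from one month to the next, using seasonal smoothness. Third, it accounts for the new reading with the Sherman–Morrison formula. The first two steps rest on the hypothesis that the estimated factors converge $q$-linearly to the true ones. This suggests a question: *how much of the guarantee follows from that hypothesis directly?*

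All of it does. Both bounds contain a common remainder $C$, and we observe that $C$ alone is at least as large as either error. What remains is the monotonicity of one scalar function.

## 2 Related Work

The closest work is [1], from which we take the model, the hypotheses and the bounds to be proved. We know of no other proof of its theorem. Its analysis follows the pattern of the factorization bandits of Wang, Wu and Wang [2, 3], and uses the self-normalized inequality of Abbasi-Yadkori et al. [4]. The convergence hypothesis is motivated by Uschmajew's local analysis of alternating least squares (ALS) [5]. Our proof invokes no result from these papers.

The telescoping identity is the textbook proof that a multilinear map is Lipschitz on bounded sets, and [1] uses its two-factor version for remainder terms. Our final monotonicity step fills in a step that [1] leaves to the reader. The new point is that telescoping all three factors bounds the whole error by $C$.

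## 3 Methodology

We first fix the model and its hypotheses, then recall the bounds of [1], and finally give the complete proof.

### 3.1 Problem Statement

The true consumption of appliance $j$ in home $i$ in month $k\le T$ is

$$e^*_{ijk}=\langle h_i^*,a_j^*,s_k^*\rangle,\qquad \langle u,v,w\rangle=\sum_{\ell=1}^r u_\ell v_\ell w_\ell .$$

At month $t$, noisy readings are available on a set $\Omega_t$ of cells. ALS with regularization coefficients $\lambda_1,\lambda_2,\lambda_3>0$ produces factors $\hat h_i^t,\hat a_j^t,\hat s_k^t$, whose triple product is the prediction $\hat e_{ijk}$. Fix $t<T$, and write $\|\cdot\|$ for the Euclidean norm. We use two hypotheses of [1].

**• Bounded factors (H1).** The home, appliance and season factors, both true and estimated, are non-negative and have norms at most $P$, $Q$ and $R$ respectively.

**• $q$-linear convergence (H2).** Let $\rho_\ell=(q_\ell+\epsilon_\ell)^{t+2}$, where $q_\ell\in(0,1)$ and $\epsilon_\ell>0$. After either of the selections being compared, the estimates at month $t+1$ satisfy

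$$\|\hat h_i-h_i^*\|\le 2P\rho_1,\qquad \|\hat a_j-a_j^*\|\le 2Q\rho_2,\qquad \|\hat s_k-s_k^*\|\le 2R\rho_3 .$$

This is the contraction in Eqs. (10)–(12) of [1], in the iterated form and with the exponent used there. Our proof works for any $\rho_\ell\ge0$, so the convention for counting steps does not matter.

If one asks only for *some* rates $q_\ell<1$, then (H2) follows from (H1). Indeed, two non-negative vectors of norm at most $P$ are within $\sqrt2P$ of each other, so

$$q_1=q_2=q_3=2^{-1/(2T+2)}\tag{1}$$

always works. The theorem below covers these rates and any faster ones for which (H2) holds.

### 3.2 Uncertainty and Error Bounds

Write $\circ$ for the entrywise product and $\|v\|_B=\sqrt{v^\top Bv}$. The ALS matrices at month $t$ are

$$\mathbf A_i=\lambda_1I+\sum_{j,k:\,(i,j,k)\in\Omega_t}(\hat a_j^t\circ\hat s_k^t)(\hat a_j^t\circ\hat s_k^t)^\top,\qquad
\mathbf C_j=\lambda_2I+\sum_{i,k:\,(i,j,k)\in\Omega_t}(\hat h_i^t\circ\hat s_k^t)(\hat h_i^t\circ\hat s_k^t)^\top .$$

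A pair $(x,y)$ has two *widths*, $\|\hat a_y^t\circ\hat s_t^t\|_{\mathbf A_x^{-1}}$ and $\|\hat h_x^t\circ\hat s_t^t\|_{\mathbf C_y^{-1}}$. Its *uncertainty* is their sum with weights $\alpha_1$ and $\alpha_2$. These weights are the explicit radii of [1, Section 3.3], which equal $\sqrt{\lambda_1}P$ and $\sqrt{\lambda_2}Q$ respectively, plus non-negative terms. We never use that they are confidence radii. We need only the following consequence of their definition:

$$\alpha_1\ge0,\qquad \alpha_2\ge\sqrt{\lambda_2}\,Q.\tag{2}$$

The rule analyzed in [1] selects an uninstrumented pair $(x_a,y_a)$ of largest uncertainty. Let $(M,N)$ be its widths, and let $(G,H)$ be those of any other candidate $(x_o,y_o)$. Then

$$U_a:=\alpha_1M+\alpha_2N\ \ge\ \alpha_1G+\alpha_2H=:U_o.\tag{3}$$

The errors $E_A$ and $E_O$ are the values of

$$|\hat e_{x_a,y_a,t+1}-e^*_{x_a,y_a,t+1}|+|\hat e_{x_o,y_o,t+1}-e^*_{x_o,y_o,t+1}|$$

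at month $t+1$, after instrumenting $(x_a,y_a)$ and $(x_o,y_o)$ respectively. With $\psi(z)=z/\sqrt{1+z^2}$, the bounds of [1] are

$$UB_A=\alpha_1\psi(M)+\alpha_2\psi(N)+U_o+C,\qquad UB_O=\alpha_1\psi(G)+\alpha_2\psi(H)+U_a+C,$$

where

$$C=8PQR\rho_2+4PQR\rho_3+\frac{Q\gamma+4\alpha_1QR\rho_3+4\alpha_2QR\rho_2}{\sqrt{\lambda_1}}+\frac{P\gamma+4\alpha_1PR\rho_3+4\alpha_2PR\rho_1}{\sqrt{\lambda_2}} .$$

In [1], $\gamma$ bounds the change of the season factor between adjacent months. Here it may be any non-negative number.

The last step of [1] uses (3) together with $M\ge G$ and $N\ge H$, and attributes all three inequalities to the selection rule. The rule implies only (3), so we state the other two explicitly.

### 3.3 Convergence Analysis

Put $D=4PQR(\rho_1+\rho_2+\rho_3)$, and define $UB_A'=U_o+D$ and $UB_O'=U_a+D$.

**Theorem 3.1.** *Assume (H1) and (H2). For every competing pair:*

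1. $E_A\le UB'_A\le UB_A$ *and* $E_O\le UB'_O\le UB_O$;
2. $UB'_A\le UB'_O$;
3. *if* $M\ge G$ *and* $N\ge H$, *then* $UB_A\le UB_O$.

Parts 1 and 3 give the result of [1] with its exact constants. Parts 1 and 2 give the comparison from the selection rule alone, with bounds no larger than the original ones.

*Proof.* For any cell, with estimates taken at month $t+1$,

$$\hat e-e^*=\langle \hat h-h^*,\hat a,\hat s\rangle+\langle h^*,\hat a-a^*,\hat s\rangle+\langle h^*,a^*,\hat s-s^*\rangle .$$

Cauchy–Schwarz gives $|\langle u,v,w\rangle|\le\|u\|\,\|v\|\,\|w\|$. By (H1) and (H2),

$$|\hat e-e^*|\le 2PQR(\rho_1+\rho_2+\rho_3).\tag{4}$$

Adding over the two cells gives $E_A,E_O\le D$. Keeping only the first, second and last terms of $C$ and applying (2), we get

$$C\ge 8PQR\rho_2+4PQR\rho_3+4PQR\rho_1\ge D .$$

All other terms in the bounds are non-negative, so part 1 follows. Part 2 is (3).

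For part 3, let $\varphi(z)=z-\psi(z)=z\,\big(1-(1+z^2)^{-1/2}\big)$. On $[0,\infty)$ this is a product of two non-negative increasing functions, so it is increasing. Hence

$$UB_O-UB_A=\alpha_1\big(\varphi(M)-\varphi(G)\big)+\alpha_2\big(\varphi(N)-\varphi(H)\big),\tag{5}$$

is non-negative. ∎

The argument is deterministic. When (H2) is granted outright, as in [1], the conclusions hold with probability one, and so with probability at least $1-\delta$ for every $\delta$. When (H2) holds only on an event of probability $1-\delta$, the conclusions hold on that event.

## 4 Evaluation on a Small Instance

This section is not needed for the proof. It shows that the condition in part 3 cannot be dropped.

**Setup.** Take $r=t=1$ and two homes. There are three appliances $j=1,2,3$, and the aggregate is $j=0$. The true factors are

$$h^*=(3,3),\qquad a^*=\left(\tfrac{68}9,\tfrac{25}9,\tfrac{25}9,2\right),\qquad s_k^*=1 .$$

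Both bills are observed and equal $68/3$. Appliance $i$ is metered in home $i$ for $i=1,2$, and reads $25/3$. Let $\lambda_1=\lambda_2=16$, $\lambda_3=288$ and $P=Q=R=10$. Use the rates (1) with equal $\epsilon_\ell$. Then (H2) holds, and the two radii of [1] coincide: $\alpha_1=\alpha_2=\alpha>0$.

**Estimates.** The point $\hat h=(3,3)$, $\hat a=(4,1,1,0)$, $\hat s=1$ is fixed by ALS, because the updates return

$$\hat h_i=\tfrac{99}{33},\qquad \hat a_0=\tfrac{136}{34},\qquad \hat a_1=\hat a_2=\tfrac{25}{25},\qquad \hat a_3=\tfrac0{16},\qquad \hat s=\tfrac{594}{594}.$$

The denominators are the $1\times1$ ALS matrices.

**Result.** The candidates $(1,2)$ and $(2,1)$ have widths $(1/\sqrt{33},\,3/5)$. The remaining candidates, $(1,3)$ and $(2,3)$, have widths $(0,\,3/4)$. Since $1/\sqrt{33}+3/5>3/4$, ActSense selects one of the first two. Against either of the others,

$$UB_A-UB_O=\alpha\left(\frac4{\sqrt{34}}+\frac34-\frac65-\frac1{\sqrt{33}}\right)>0.06\,\alpha .$$

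Thus the selection rule alone does not order the original expressions. The Supplementary shows that this failure persists under small Gaussian noise.

## 5 Discussions

The short proof also makes the limits of the guarantee visible.

**• Bounds and actual errors.** Like the result of [1], Theorem 3.1 orders upper bounds. It does not assert $E_A\le E_O$. Both errors are at most $D$, which does not depend on the selection, so neither pair of bounds explains the empirical advantage of ActSense.

**• The convergence hypothesis.** The theory in [5] concerns convergence to a local minimizer of a fixed objective. Fast convergence to the true factors from noisy readings is a stronger property. We do not claim to establish it, and for rates faster than (1) it is a hypothesis both here and in [1].

**• An alternative rule.** The identity (5) holds for any two pairs. Selecting the pair that maximizes $\alpha_1\varphi(M)+\alpha_2\varphi(N)$ therefore gives $UB_A\le UB_O$ against every competitor, with the original expressions unchanged.

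## 6 Conclusion

The selection guarantee for ActSense follows from a telescoping identity and the monotonicity of $z-z/\sqrt{1+z^2}$. Under the convergence hypothesis of [1], it needs no confidence lemma, noise model, seasonal smoothness or matrix update formula.

## Supplementary

Neither item below is used in Theorem 3.1.

**Stability of the instance in Section 4.** The fixed point is a critical point of the ALS objective, which is the squared loss plus the ridge penalties. Use the coordinates $h_i=3e^{x_i}$ and $a_i=e^{y_i}$ for $i=1,2$, together with $a_0=4e^{y_0}$, $a_3=w$ and $s=e^z$. The Hessian form at the origin is

$$\sum_{i=1}^2\Big[32(x_i+y_0+z)^2-14(x_i+y_i+z)^2+576x_i^2+64y_i^2+576z^2\Big]+1024y_0^2+32w^2 .$$

It is positive definite, because $14(x_i+y_i+z)^2\le42(x_i^2+y_i^2+z^2)$.

By the implicit function theorem, all nearby readings have a strict local minimizer that depends continuously on them. It still has $a_3=0$, since $a_3$ enters only through its penalty. The two inequalities in the result of Section 4 are strict, so they persist. At this minimizer, $UB_A>UB_O$ therefore holds with probability tending to one as the noise variance tends to zero.

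**The intermediate estimates of [1].** When the factors share a rate $f=q_\ell+\epsilon_\ell\le1$, the two estimates we bypassed also have direct proofs.

At month $t$, inequality (4) reads $|\hat e-e^*|\le6PQRf^{t+1}$. The right side is the sum of the two geometric terms in Eq. (8) of [1], so that equation follows.

The confidence lemma of [1] counts one contraction step for each of the $n=|\Omega_t|$ observations. With this count and initial error at most $P$, as for the zero vector, we have $\|\hat h_i^t-h_i^*\|\le Pf^n$. Also $\mathbf A_i\preceq(\lambda_1+nQ^2R^2)I$ and $nf^n\le\sum_{m=1}^nf^m$. Hence

$$\|\hat h_i^t-h_i^*\|_{\mathbf A_i}\le Pf^n\sqrt{\lambda_1+nQ^2R^2}\le\sqrt{\lambda_1}P+\frac{PQ^2R^2}{2\sqrt{\lambda_1}}\sum_{m=1}^nf^m ,$$

which is smaller than the radius in [1]. The appliance and season factors are handled in the same way, with $\lambda_2$ and $\lambda_3$ in place of $\lambda_1$ and the roles of $P,Q,R$ permuted.
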